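# A short proof of identifiability loss for compound Poisson processes sampled at large time steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two main theorems of Duval (2014) on compound Poisson processes observed at a large step $\Delta$ over $[0,T]$. Two centered processes whose Lévy measures share their moments of order $1,\dots,K$, with $K\ge2$, generate samples at total variation distance $O(T\Delta^{-(K+1)/2})$. We assume that the characteristic functions of the jumps are $O(1/|\xi|)$ and have a Taylor remainder $O(|\xi|^{K+1})$, uniformly over a compact parameter set. These are the conditions used in the original proof. The original statement omits the remainder bound and the uniformity, and we show that it fails without either. The Gaussian approximation follows by rescaling. The minimax lower bound follows from the same basic inequality, around any square integrable Lévy density and whenever $\Delta$ grows at least like a power of $T$.

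**AMS subject classifications:** 62B15, 62M99, 60G51.
**Keywords:** Compound Poisson process, Asymptotic equivalence, Total variation, Moment matching.

## 1 Introduction

### 1.1 Motivation and statistical setting

Let $X_t=\sum_{i\le N_t}J_i$, where $N$ is a Poisson process of intensity $\lambda>0$ and the jumps $J_i$ have density $f$ and are independent of each other and of $N$. The law of $X$ is described by $r=(\lambda,f)$, or equivalently by the Lévy density $v=\lambda f$. The data are

$$\big(X_{i\Delta}-X_{(i-1)\Delta},\ i=1,\dots,n_T\big),\qquad n_T=\lfloor T/\Delta\rfloor,\tag{1}$$

where $\Delta=\Delta_T\to\infty$ as $T\to\infty$. Each increment then aggregates many jumps, which blurs the shape of $f$. Duval [4] asked two questions.

i) Can $r$ still be estimated consistently?

ii) When do the data carry the same information as those of another compound Poisson process, or of a Brownian motion?

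Her answers are a lower bound [4, Theorem 2] and an asymptotic equivalence theorem [4, Theorem 3]. In the opposite direction, Duval and Kappus [5] estimate $f$ consistently when $\Delta$ stays below a small multiple of $\log T$.

Related total variation bounds are known for Lévy processes with a Gaussian component (Mariucci and Reiß [7]), for small jump approximations (Chi [3], Carpentier *et al.* [2]) and for the central limit theorem (Bally and Caramellino [1], Xia [11]). We know of no proof of Duval's two theorems other than the original one.

### 1.2 Main results

We derive both theorems from one inequality, Proposition 1.

- Theorem 1 is the lower bound, around any square integrable Lévy density. It holds as soon as $\Delta_T$ grows at least like some power of $T$, whereas [4, Theorem 2] requires growth faster than $\sqrt T$.
- Theorem 2 is the asymptotic equivalence, without the logarithmic factors in the rate conditions of [4]. It assumes the uniform Fourier bounds (4) and (5) below, on which the proof in [4] also relies. The statement printed in [4] asks for less, and Section 4 shows that it is false if read literally.

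Section 2 states the inequality and Section 3 the theorems. Section 4 discusses the method and the assumptions. The proofs are in Section 5 and use no result of [4].

## 2 Information loss: A total variation bound

For a finite signed measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$. **Products and powers of measures on $\mathbb R$ denote convolutions**, so that $\|\mu\mu'\|\le\|\mu\|\,\|\mu'\|$. A compound Poisson process with Lévy density $v$ has at time $t$ the law

$$P_t=\exp(tL_v),\qquad L_v=v(x)\,dx-\Big(\int v\Big)\delta_0 .$$

**Definition 1.** *Let $c,h>0$. An integrable function $v\ge0$ is $(c,h)$-overlapping if*

$$\int \min\big(v(x),v(x+y)\big)\,dx\ge c\qquad\text{for all }0\le y\le h.$$

Let $\mathcal C_k$ be the set of smooth real functions $\psi$ with $\|\psi^{(j)}\|_\infty\le1$ for $0\le j\le k$.

**Proposition 1.** *Let $v$ and $w$ be $(c,h)$-overlapping. Set $P_t=\exp(tL_v)$, $Q_t=\exp(tL_w)$ and $\mu=L_v-L_w$. If $k\ge1$ is an integer and $\varepsilon:=4\sqrt{k/(c\Delta)}\le1$, then*

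$$\|P_\Delta-Q_\Delta\|\le 4^k\Delta\Big(\varepsilon^k\|\mu\|+\sup_{\psi\in\mathcal C_k}\Big|\int\psi(\varepsilon x/h)\,\mu(dx)\Big|\Big).\tag{2}$$

Thus $\mu$ only has to be tested against functions that vary on the scale $\sqrt\Delta$. By Taylor's formula, each vanishing moment of $\mu$ then gains a factor $\Delta^{-1/2}$. To pass from one increment to the sample (1) we use

$$\|P_\Delta^{\otimes n_T}-Q_\Delta^{\otimes n_T}\|\le (T/\Delta)\,\|P_\Delta-Q_\Delta\|.\tag{3}$$

## 3 Identifiability loss for compound Poisson processes

### 3.1 A lower bound

As in [4], the distance $\|r-r'\|_{2,\mathcal P}$ is the $L^2$ distance between the Lévy densities. Let $\mathbb P_r$ be the law of (1).

**Theorem 1.** *Suppose that $T/\Delta_T^{a}\to0$ for some $a>0$. Let $r_0=(\lambda,f)$ with $f\in L^2$, let $\delta>0$, and let $\mathcal V_\delta(r_0)$ be the closed ball of center $r_0$ and radius $\delta/2$. There is $r_1\ne r_0$ in $\mathcal V_\delta(r_0)$, not depending on $T$, such that $\|\mathbb P_{r_0}-\mathbb P_{r_1}\|\to0$. Moreover,*

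$$\liminf_{T\to\infty}\ \inf_{\widehat r}\ \sup_{r\in\mathcal V_\delta(r_0)}\mathbb E_r\big[\|\widehat r-r\|_{2,\mathcal P}\big]\ge\tfrac12\|r_1-r_0\|_{2,\mathcal P}>0,$$

*where $\widehat r$ ranges over all estimators.*

The case $a=2$ contains [4, Theorem 2]. If $r_0$ is centered with finite variance, so is the $r_1$ that we construct.

### 3.2 An asymptotic equivalence result

#### 3.2.1 The experiments

Fix $K\ge2$ and $\gamma>0$. The parameter $\theta=(\lambda,m_2,\dots,m_K)$ ranges over a compact set $\Sigma_K$ on which $\lambda$ and $m_2$ are positive. To each $\theta$ are attached three processes.

- $X$ is compound Poisson with intensity $\lambda$. Its jump density $f_\theta$ is centered, with moments $m_2,\dots,m_K$.
- $Z$ is compound Poisson with intensity $\gamma\lambda$. Its jump density $g_\theta$ is centered, with moments $m_2/\gamma,\dots,m_K/\gamma$. This density is written $f_{h_\gamma(\theta)}$ in [4].
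- $W$ is a Brownian motion with variance $\lambda m_2$ per unit time.

Their samples (1) have laws $\mathbb P_\theta$, $\mathbb Q_\theta$ and $\mathbb G_\theta$. These define the experiments $\mathcal X^\Delta$, $\mathcal Z^\Delta$ and $\mathcal W^\Delta$, all indexed by $\Sigma_K$.

#### 3.2.2 Statement of the result

Write $f^*(\xi)=\int e^{i\xi x}f(x)\,dx$. Let $\mathcal F_K(B)$ be the class of centered densities with finite moments $m_j$, $0\le j\le K$, such that for all $\xi\in\mathbb R$

$$|\xi f^*(\xi)|\le B,\tag{4}$$

$$\Big|f^*(\xi)-\sum_{j=0}^K m_j\frac{(i\xi)^j}{j!}\Big|\le B|\xi|^{K+1}.\tag{5}$$

For instance, (4) holds if $f\in W^{1,1}$ with $\|f'\|_1\le B$, and (5) holds if $\int|x|^{K+1}f(x)\,dx\le B$.

**Theorem 2.** *Let $B>0$. There is a constant $C$, depending only on $K$, $B$, $\gamma$ and $\Sigma_K$, such that the following hold for all $T\ge\Delta>0$.*

1. *If $f_\theta,g_\theta\in\mathcal F_K(B)$ for all $\theta$, then*
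$$\sup_\theta\|\mathbb P_\theta-\mathbb Q_\theta\|\le C\,T\Delta^{-(K+1)/2}.$$

2. *For the Gaussian experiment:*

   i. *if $f_\theta\in\mathcal F_2(B)$ for all $\theta$, then $\sup_\theta\|\mathbb P_\theta-\mathbb G_\theta\|\le C\,T\Delta^{-3/2}$;*

   ii. *if $f_\theta\in\mathcal F_3(B)$ and $m_3=0$ for all $\theta$, then $\sup_\theta\|\mathbb P_\theta-\mathbb G_\theta\|\le C\,T\Delta^{-2}$.*

*In each case, the two experiments are asymptotically equivalent whenever the right-hand side tends to $0$.*

The last assertion holds because the left-hand sides dominate the Le Cam distance (see Le Cam and Yang [6]). In [4], the same three rates are required to be $o((\log(T/\Delta))^{-1/4})$.

## 4 Discussion

**Comparison with earlier arguments.** The proof of the equivalence in [4] separates the atoms, truncates in space, controls the tails by an Edgeworth expansion and estimates Fourier integrals over three frequency ranges. The lower bound in [4] passes through a parametric model, Bessel function asymptotics, computer algebra and a second equivalence result. None of these steps is needed here. Fourier transforms enter only in Lemma 2, which translates the hypotheses (4) and (5).

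The related results mentioned in the introduction rely on a smooth component of the law. It is Gaussian in [7]. Chi [3] obtains smoothness by Fourier analysis, for infinite Lévy measures. In [1] and [11], a smooth component is extracted from the summands, the event that it occurs too rarely is bounded, and Malliavin calculus or Stein's method concludes. The short argument of [11] treats two matching moments and a Gaussian limit.

We avoid the extraction. Each convolution factor is written as its moving average plus an error. A single first order shift estimate shows that the average has a small derivative and that the error has a small norm, and expanding the product gives every order $K$ at once. The Gaussian case needs no separate estimate, since we compare $X$ with a rescaled copy of itself.

**Borrowed ingredients.** Up to the constant, Lemma 1 is due to Schilling and Wang [10, Theorem 1.1], who use Mineka's coupling. We prove it from a classical smoothing inequality of compound Poisson approximation (see Roos [9] for general versions). The interpolation in Proposition 1 is the continuous form of Lindeberg's replacement method, which Chi [3] also applies to laws with matching cumulants. Testing matched moments against smooth functions is the principle of Zolotarev's ideal metrics [12], and placing one derivative on each convolution factor is standard. The comparison of successive scales comes from the renormalization approach to the central limit theorem (see *e.g.* Ott [8]).

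**On the assumptions.** The printed statement of [4, Theorem 3] assumes $K$ finite moments, a bounded third moment, and (4) with a constant that may depend on $\theta$. Its proof also uses (5), to bound the term called $IV$ there, and it treats all constants as uniform in $\theta$. The two examples below show that neither addition can be omitted.

Markov kernels contract total variation. Hence two experiments are not asymptotically equivalent if the total variation diameter of one tends to $2$ and that of the other tends to $0$. In both examples $\gamma=2$, every $g_\theta$ is Gaussian and $\lambda m_2$ is constant. Thus $\mathbb G_\theta=\mathbb G$ does not depend on $\theta$. In the regimes considered, part 2 of Theorem 2 applied to $Z$ gives $\sup_\theta\|\mathbb Q_\theta-\mathbb G\|\to0$. It remains to show that the diameter of $\mathcal X^\Delta$ tends to $2$.

*Without (5).* Take $K=3$ and $\Sigma_3=\{\theta,\theta'\}$, with $\theta=(1,7/3,0)$ and $\theta'=(2,7/6,0)$. Let $f_\theta$ be the Student density with $7/2$ degrees of freedom and let $f_{\theta'}$ be Gaussian. With $\Delta=T^{0.52}$, the printed hypotheses of parts 1 and 2.ii hold.

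Set $y=T^{0.27}$. With probability tending to $1$, no increment exceeds $y$ in modulus under $\mathbb G$, and hence under $\mathbb P_{\theta'}$ by Theorem 2. Under $\mathbb P_\theta$ the jumps are symmetric, so an increment containing a jump of modulus above $y$ has modulus above $y$ with conditional probability at least $1/2$. Each increment therefore does so with probability at least of order $\Delta y^{-7/2}$. The increments are independent and $Ty^{-7/2}\to\infty$, so $\|\mathbb P_\theta-\mathbb P_{\theta'}\|\to2$.

*Without uniformity in (4).* Take $K=2$, $\Sigma_2=\{(\lambda,1/\lambda):1\le\lambda\le2\}$ and $\Delta=T^{3/4}$. Let $f_{(1,1)}$ be Gaussian. For $\lambda>1$, let $f_\theta$ be the equal mixture of $\mathcal N(\pm b,\sigma^2)$, where $\sigma=(\lambda-1)/2$ and $b^2+\sigma^2=1/\lambda$. Each density satisfies (4) for some $B$, and (5) holds uniformly.

For fixed $T$, as $\lambda\downarrow1$, the law $\mathbb P_\theta$ converges weakly to a law carried by $\mathbb Z^{n_T}$. This set has probability $e^{-n_T\Delta}$ under $\mathbb P_{(1,1)}$. By lower semicontinuity of the norm,

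$$\sup_\theta\|\mathbb P_\theta-\mathbb P_{(1,1)}\|\ge2(1-e^{-n_T\Delta})\to2.$$

## 5 Proofs

### 5.1 Proof of Proposition 1

#### Preliminary

**Lemma 1.** *If $v$ is $(c,h)$-overlapping, then $\|(\delta_y-\delta_0)P_t\|\le2/\sqrt{ct}$ for $0\le y\le h$ and $t>0$.*

*Proof.* Let $M$ be a probability measure with $cM\le v(x)\,dx$. Then $P_t$ is the convolution of a probability measure with $\sum_jp_jM^j$, where $(p_j)$ is the Poisson law of mean $ct$. Set $p_{-1}=0$. Since $p_{j-1}=p_j\,j/(ct)$, the Cauchy–Schwarz inequality gives

$$\|(M-\delta_0)P_t\|\le\sum_{j\ge0}|p_{j-1}-p_j|=\sum_{j\ge0}p_j\Big|\frac j{ct}-1\Big|\le\frac1{\sqrt{ct}}.$$

Now take $M$ with density proportional to $\min(v(x),v(x+y))$. Both $cM$ and $c\,\delta_yM$ are at most $v(x)\,dx$, so the bound applies to $M$ and to $\delta_yM$. We conclude with the identity

$$\delta_y-\delta_0=(\delta_yM-\delta_0)-\delta_y(M-\delta_0).\qquad\square$$

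#### Completion of the proof of Proposition 1

The map $s\mapsto P_sQ_{\Delta-s}=\exp(\Delta L_w+s\mu)$ is differentiable in norm, with derivative $\mu P_sQ_{\Delta-s}$. Hence

$$\|P_\Delta-Q_\Delta\|\le\Delta\sup_{0\le s\le\Delta}\|\mu P_sQ_{\Delta-s}\|.\tag{6}$$

Fix $s$ and write $P_sQ_{\Delta-s}=S^{2k}$, where $S=P_{s/(2k)}Q_{(\Delta-s)/(2k)}$. One of these two times is at least $\Delta/(4k)$, so Lemma 1 gives

$$\|(\delta_y-\delta_0)S\|\le\varepsilon,\qquad0\le y\le h.\tag{7}$$

Let $U$ be the uniform law on $[0,h]$, and split

$$S=A+D,\qquad A=US,\qquad D=(\delta_0-U)S.$$

Then $\|A\|=1$, and averaging (7) over $y$ gives $\|D\|\le\varepsilon\le1$. Each of the $4^k$ products in the expansion of $(A+D)^{2k}$ contains at least $k$ factors $D$ or at least $k$ factors $A$. Therefore

$$\|\mu S^{2k}\|\le4^k\big(\varepsilon^k\|\mu\|+\|\mu A^k\|\big).\tag{8}$$

To bound $\|\mu A^k\|$, take $\varphi\in C_c^\infty(\mathbb R)$ with $|\varphi|\le1$. We have $\int\varphi\,d(\mu A^k)=\int F\,d\mu$, where $F(x)=\int\varphi(x+z)\,A^k(dz)$. Since

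$$\frac d{dx}\int\varphi(x+z)\,U(dz)=\frac{\varphi(x+h)-\varphi(x)}h,$$

each differentiation of $F$ replaces one factor $A$ by $h^{-1}(\delta_h-\delta_0)S$. By (7), $\|F^{(j)}\|_\infty\le(\varepsilon/h)^j$ for $0\le j\le k$. This means that $F(x)=\psi(\varepsilon x/h)$ for some $\psi\in\mathcal C_k$. Taking the supremum over $\varphi$ bounds $\|\mu A^k\|$ by the supremum in (2). With (6) and (8), this proves the proposition. $\square$

### 5.2 Proof of Theorem 1

Let $v=\lambda f$. Fix an integer $k\ge\max(3,2a)$ and an interval $I=[-R,R]$ with $\int_Iv>0$. The $k$ linear equations

$$\int_Ix^jp(x)v(x)\,dx=0,\qquad0\le j<k,$$

have a nonzero solution $p$ among polynomials of degree at most $k$. Scale $p$ so that $|p|\le1/2$ on $I$ and $0<\|pv\mathbf 1_I\|_2\le\delta/2$. Let $r_1$ have Lévy density $w=(1+p\mathbf 1_I)v$.

Translations are continuous in $L^1$ and $w\ge v/2$, so $v$ and $w$ are $(\lambda/4,h)$-overlapping for some $h>0$. The measure $\mu=-pv\mathbf 1_I\,dx$ is carried by $I$ and annihilates polynomials of degree less than $k$. By Taylor's formula, the supremum in (2) is at most $(\varepsilon R/h)^k\|\mu\|$. Thus (2) and (3) give

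$$\|\mathbb P_{r_0}-\mathbb P_{r_1}\|=O\big(T\Delta_T^{-k/2}\big)\to0.$$

Finally, for any estimator $\widehat r$, integrating the triangle inequality against $\min(\mathbb P_{r_0},\mathbb P_{r_1})$ yields

$$\mathbb E_{r_0}\|\widehat r-r_0\|_{2,\mathcal P}+\mathbb E_{r_1}\|\widehat r-r_1\|_{2,\mathcal P}\ge\|r_1-r_0\|_{2,\mathcal P}\big(1-\tfrac12\|\mathbb P_{r_0}-\mathbb P_{r_1}\|\big).\qquad\square$$

### 5.3 Proof of Theorem 2

#### Preliminary

Write $\mathcal R\psi(u)=\psi(u)-\sum_{j=0}^K\psi^{(j)}(0)u^j/j!$ for the Taylor remainder of order $K$.

**Lemma 2.** *Let $K\ge2$ and $f\in\mathcal F_K(B)$ with $m_2\le B$.*

(a) *The density $f$ is $(1/2,h)$-overlapping for some $h>0$ depending only on $B$.*

(b) *For $\psi\in\mathcal C_{K+2}$ and $\xi>0$, we have $\big|\int\mathcal R\psi(\xi x)f(x)\,dx\big|\le C_KB\xi^{K+1}$, where $C_K$ depends only on $K$.*

*Proof.* (a) By (4) and Plancherel's identity,

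$$\|f(\cdot+y)-f\|_2^2\le\frac{B^2}{2\pi}\int\frac{|e^{iy\xi}-1|^2}{\xi^2}\,d\xi=B^2|y|.$$

Set $R=2\sqrt B$. The inequalities of Chebyshev and Cauchy–Schwarz give

$$\int\min\big(f,f(\cdot+y)\big)\ge\int_{-R}^R\big(f-|f(\cdot+y)-f|\big)\ge\frac34-B\sqrt{2R|y|}.$$

Take $h=1/(32RB^2)$.

(b) If $\int|x|^{K+1}f\le B$, the claim is immediate from $|\mathcal R\psi(u)|\le|u|^{K+1}$. Under the weaker condition (5), taking real and imaginary parts gives the claim for $\cos$ and $\sin$, and we reduce to these two functions.

Let $\ell$ be the odd number among $K$ and $K+1$. Choose $b\in[-1,1]$ so that $\chi=\psi-b\sin$ satisfies $\chi^{(\ell)}(0)=0$. Then $\mathcal R\chi$ is the Taylor remainder of $\chi$ both at order $\ell-1$ and at order $\ell$, so

$$|\mathcal R\chi(u)|\le4\min\big(|u|^{\ell-1},|u|^{\ell+1}\big).$$

On the other hand, with a sign depending only on $\ell$,

$$\mathcal R\cos(u)=\pm\int_0^{|u|}\frac{(|u|-t)^{\ell-2}}{(\ell-2)!}(1-\cos t)\,dt.$$

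This function has constant sign and vanishes only at $0$. It is of exact order $|u|^{\ell+1}$ at $0$ and $|u|^{\ell-1}$ at infinity. Hence $|\mathcal R\chi|\le C'_K|\mathcal R\cos|$, and

$$\Big|\int\mathcal R\psi(\xi x)f(x)\,dx\Big|\le\Big|\int\mathcal R\sin(\xi x)f(x)\,dx\Big|+C_K'\Big|\int\mathcal R\cos(\xi x)f(x)\,dx\Big|\le(1+C_K')B\xi^{K+1}.\qquad\square$$

#### Proof of part 1

Enlarge $B$ so that it bounds $m_2$ and $m_2/\gamma$ on $\Sigma_K$. By Lemma 2(a), the Lévy densities $v=\lambda f_\theta$ and $w=\gamma\lambda g_\theta$ are $(c,h)$-overlapping, with $c$ and $h$ independent of $\theta$.

The measure $\mu=L_v-L_w$ has norm at most $2(1+\gamma)\lambda$ and annihilates polynomials of degree at most $K$. Since $\mathcal R\psi(0)=0$, Lemma 2(b) gives, for $\psi\in\mathcal C_{K+2}$ and $\xi>0$,

$$\Big|\int\psi(\xi x)\,\mu(dx)\Big|=\Big|\int\mathcal R\psi(\xi x)\,(v-w)(x)\,dx\Big|\le(1+\gamma)\lambda\,C_KB\,\xi^{K+1}.$$

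Proposition 1 with $k=K+2$ now yields

$$\|P_\Delta-Q_\Delta\|\le C\Delta^{-(K-1)/2}\tag{9}$$

for $\Delta\ge16k/c$. The left-hand side never exceeds $2$, so (9) holds for all $\Delta>0$ after enlarging $C$. The constant depends only on $K$, $B$, $\gamma$ and the bounds on $\lambda$ and $m_2$. We conclude with (3).

#### Proof of part 2

Put $q=2$ in case i and $q=3$ in case ii. The process $Z_t=\frac12X_{4t}$ is compound Poisson with intensity $4\lambda$. Its jump density $2f_\theta(2x)$ lies in $\mathcal F_q(2B)$ and has moments $m_j/2^j$. These equal $m_j/4$ for $1\le j\le q$, because $m_1=0$ and, in case ii, $m_3=0$. So (9) applies with $\gamma=4$ and with $q$ in place of $K$. Writing $\pi_t$ for the law of $X_t/\sqrt t$, it reads

$$\|\pi_t-\pi_{4t}\|\le Ct^{-(q-1)/2},\qquad t>0.$$

The sequence $(\pi_{4^j\Delta})_{j\ge0}$ therefore converges in norm, and by the central limit theorem its limit is $\mathcal N(0,\lambda m_2)$. Summing the geometric series gives

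$$\|P_\Delta-\mathcal N(0,\lambda m_2\Delta)\|=\|\pi_\Delta-\mathcal N(0,\lambda m_2)\|\le2C\Delta^{-(q-1)/2}.$$

We conclude again with (3). $\square$

## References

[1] Bally, V. and Caramellino, L. Asymptotic development for the CLT in total variation distance. arXiv:1407.0896.

[2] Carpentier, A., Duval, C. and Mariucci, E. Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. arXiv:1810.02998.

[3] Chi, Z. Nonnormal small jump approximation of infinitely divisible distributions. arXiv:1304.6326.

[4] Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? *Electronic Journal of Statistics*, **8**, 274–301.

[5] Duval, C. and Kappus, J. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

[6] Le Cam, L. and Yang, G.L. (2000). *Asymptotics in Statistics: Some Basic Concepts*. 2nd edition. Springer, New York.

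[7] Mariucci, E. and Reiß, M. Wasserstein and total variation distance between marginals of Lévy processes. arXiv:1710.02715.

[8] Ott, S. A note on the renormalization group approach to the Central Limit Theorem. arXiv:2303.13905.

[9] Roos, B. (2010). Closeness of convolutions of probability measures. *Bernoulli*, **16**, 23–50.

[10] Schilling, R.L. and Wang, J. On the coupling property of Lévy processes. arXiv:1006.5288.

[11] Xia, A. A dichotomy for CLT in total variation. arXiv:1606.05700.

[12] Zolotarev, V.M. (1997). *Modern Theory of Summation of Random Variables*. VSP, Utrecht.
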